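\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\smax}{\operatorname{smax}}
\newcommand{\TT}{\mathsf T}
\newcommand{\KK}{\mathcal K}

\title{A Converse to Catalyst:\\ Lifting Convex Lower Bounds to Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catalyst finds an $\eps$-stationary point of a $\rho$-weakly convex function with initial gap $\Delta$ by solving about $\rho\Delta/\eps^2$ convex problems. We prove a converse: a generic construction takes a query lower bound for convex optimization and multiplies it by $\rho\Delta/\eps^2$. The convex bound is used as a black box, and the result holds for all randomized algorithms. For Lipschitz objectives and any exact local oracle, the dimension-free complexity of the non-convex problem is therefore $\rho\Delta/\eps^2$ times that of the convex one, up to universal constants. For hard distributions satisfying a one-point tail condition, the construction adds only polylogarithmically many variables. A second version applies to smooth finite sums. As applications, we determine up to logarithms the complexity of weakly convex optimization with function values or coordinate derivatives, and with derivatives of arbitrary order.
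\end{abstract}

\section{Introduction}
We study the number of oracle queries needed to find a nearly stationary point of
\begin{equation}\label{eq:main}
\min_{x\in\R^p} f(x),\qquad\text{where } f+\tfrac\rho2\norm{\cdot}^2\text{ is convex and } f(0)-\inf f\le\Delta .
\end{equation}
The function $f$ may be nonsmooth, or it may be an average of smooth terms $f_1,\dots,f_n$. Paquette, Lin, Drusvyatskiy, Mairal and Harchaoui~\cite{paquette}, extending Catalyst~\cite{catalyst}, showed that a method designed for convex problems can be applied to~\eqref{eq:main} without opening it up. One calls it on about
\[
\TT:=\rho\Delta/\eps^2
\]
proximal subproblems $f+\frac\kappa2\norm{\cdot-y}^2$. Their paper leaves open what this generality costs. We address two questions:
\begin{enumerate}
\item The subproblems differ only by affine terms. Can an algorithm exploit this and spend much less than $\TT$ independent convex solves?
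\item Convex algorithms transfer to~\eqref{eq:main} generically. Do convex lower bounds transfer as well?
\end{enumerate}

Our main contribution is a reduction in the direction opposite to Catalyst. It packs $\Omega(\TT)$ independent convex problems into one instance of~\eqref{eq:main}, so that each stays invisible until the previous one has been solved. It does not need to know why the convex problems are hard. In the settings below, the answer to the second question is therefore yes, and the answer to the first is no. Table~\ref{tab} lists the resulting complexities.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|c|}
\hline
Objective & Oracle & Complexity of~\eqref{eq:main}\\\hline
$G$-Lipschitz & any exact local oracle & $\Theta(\TT)\times$ convex complexity\\\hline
smooth finite sum & any incremental local oracle & $\Omega(\TT)\times$ cost of one proximal step\\\hline
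$G$-Lipschitz & values or coordinate derivatives & $\tilde\Theta\big(\TT\,p\min\{p,G^2/\eps^2\}\big)$\\\hline
$L_q$-Lipschitz $\nabla^qf$ & derivatives of all orders & $\tilde\Theta\big(\TT\,(L_q\eps^{q-1}/\rho^q)^{2/(3q+1)}\big)$\\\hline
\end{tabular}
\caption{Results of this paper. The first two rows concern unrestricted dimension. The precise ranges of parameters are given in Theorems~\ref{thm:equiv} and~\ref{thm:sum} and Corollaries~\ref{cor:zo} and~\ref{cor:ho}.}\label{tab}
\end{table}

\paragraph{Related work.}
Proximal outer loops for non-convex problems also appear in~\cite{cdhs18,dg}. The lower bounds we know of are proved one model at a time, mostly by adapting the chain functions of Carmon, Duchi, Hinder and Sidford~\cite{cdhs}. The closest work is that of Li and Pan~\cite{lipan}, who couple copies of a particular max-affine convex block with a zero-chain property. We borrow the general plan of revealing an instance stage by stage, and the use of random rotations, from~\cite{ws,cdhs}. Counting short stages by Markov's inequality is also done in~\cite{peng}. We are not aware of an earlier theorem that accepts arbitrary convex instances.

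\paragraph{Organization of the paper.}
Section~\ref{sec:tools} fixes the oracle model. Section~\ref{sec:related} reviews known bounds and states the equivalence between the convex and non-convex problems. Section~\ref{sec:clock} builds the function that orders the convex problems, and Section~\ref{sec:lift} uses it to obtain the lifting theorems. Section~\ref{sec:appl} gives applications. The longer proofs are in the appendices.

\section{Tools for non-convex lower bounds}\label{sec:tools}
We write $B$ for the closed Euclidean unit ball and use operator norms for derivatives. The letters $c,C$ denote positive constants that depend only on their subscripts and may change from line to line. Algorithms are randomized and measurable, with no limit on computation.

\subsection{Stationarity}
A weakly convex function has directional derivatives $f'(x;\xi)$, and $\ip{v,\xi}\le f'(x;\xi)$ for all $v\in\partial f(x)$. A descent direction therefore bounds $\dist(0,\partial f(x))$ from below.

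\begin{defn}[Near-stationarity~\cite{dg,dd}]
Let $\hat x$ minimize $f+\rho\norm{\cdot-x}^2$. The point $x$ is \emph{$\eps$-near-stationary} if $2\rho\norm{x-\hat x}\le\eps$.
\end{defn}

Since $2\rho(x-\hat x)\in\partial f(\hat x)$, such a point lies within $\eps/(2\rho)$ of a point having a subgradient of norm at most $\eps$. Conversely, $\dist(0,\partial f(x))\le\eps/2$ implies $\eps$-near-stationarity, by strong convexity. Our lower bounds thus cover the criterion of~\cite{paquette}.

\subsection{Oracles}
A query of \emph{width} $K$ consists of points $x^1,\dots,x^K$ and an auxiliary argument, such as a direction or a component index. The oracle may use fresh randomness. It is \emph{local} if, for each value of this randomness, its answer depends only on $f$, or on $f_1,\dots,f_n$, in arbitrarily small neighborhoods of the query points.

We also require a chain rule. Consider the substitutions
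\begin{align}
f(x)&=\Theta\big(x,\,g(Px),\,u_1(x),\dots,u_s(x)\big),\label{eq:sub1}\\
f_i(x)&=a_i(x)+a(x)\,g_i(Px),\qquad i=1,\dots,n.\label{eq:sub2}
\end{align}
Here $P$ is affine, the $u_l$ are convex, $\Theta$ is $C^\infty$ and nondecreasing in all arguments after $x$, and $a,a_i$ are $C^2$. An oracle \emph{obeys} a substitution if anyone who knows all its ingredients except $g$ can simulate a query about $f$ at $x^1,\dots,x^K$ by one query about $g$ at $Px^1,\dots,Px^K$.

\begin{defn}
A local oracle is \emph{exact} if it is deterministic, returns at least the function values, and obeys~\eqref{eq:sub1}. It is \emph{incremental} if it obeys~\eqref{eq:sub2}.
\end{defn}

An exact oracle may return values alone, or values together with a directional derivative, the subdifferential, or (for smooth functions) derivatives up to any order. An incremental oracle may return the value and gradient of a chosen component, or of a random component together with its index. Width $K>1$ models parallel queries.

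\begin{defn}[Hardness]
An algorithm \emph{solves} an instance if it queries one of its designated solutions. A family $\mathfrak D$ of distributions over instances is \emph{$Q$-hard} if, for every algorithm making $Q$ queries, there is a distribution in $\mathfrak D$ that it solves with probability at most $1/2$.
\end{defn}

A single distribution gives distributional hardness, and a family of point masses gives worst-case hardness.

\subsection{A local smooth maximum}
We need a smooth maximum that ignores small entries completely. Local smoothings are a standard tool for convex lower bounds~\cite{gn,garg}.

\begin{lemma}\label{lem:smax}
For $J\ge2$ and $\eta>0$ there is a convex $C^\infty$ function $\smax_\eta\colon\R^J\to\R$ such that:
\begin{enumerate}
\item its gradient is a probability vector, and $\max y\le\smax_\eta(y)\le\max y+\eta$;
\item $\partial_i\smax_\eta(y)=0$ whenever entry $i$ is \emph{inactive}, meaning $y_i<\max y-\eta$;
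\item its $q$-th derivative, as a multilinear form on $\ell_\infty$, has norm at most $C_q(\log^2J/\eta)^{q-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=\lceil\log_2J\rceil$ and $\eta'=\eta/h$. Take a smooth convex $\alpha$ with $\alpha(t)=|t|/2$ for $|t|\ge1$, and put $\mu(a,b)=\frac{a+b}2+\eta'\alpha(\frac{a-b}{\eta'})$. This function is convex, is at least $\max\{a,b\}$, and has a probability vector as gradient. Compose copies of it along a binary tree with $J$ leaves and depth at most $h$. The three properties just listed are preserved.

If $\partial_a\mu(a,b)>0$, then $b<a+\eta'$, so $\mu(a,b)\le\mu(a,a+\eta')=a+\eta'$. Following the path from leaf $i$ to the root, we see that $\partial_i\smax_\eta(y)>0$ implies $\smax_\eta(y)\le y_i+\eta$. This gives items 1 and 2. For item 3, assume the bound $C_i(h/\eta')^{i-1}$ at every node for orders $i<q$. By the chain rule, each level of the tree increases the bound on the $q$-th derivative by at most $C_q\sum_{i=2}^q\eta'^{\,1-i}(h/\eta')^{q-i}\le C_q\eta'^{\,1-q}h^{q-2}$. Sum over the $h$ levels.
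\end{proof}

In particular, replacing inactive entries by other inactive values does not change $\smax_\eta$.

\section{Lower bounds for weakly convex functions}\label{sec:related}
\subsection{Earlier results}
\begin{itemize}
\item For smooth functions, tight bounds are known for exact derivatives~\cite{cdhs}, stochastic gradients~\cite{arjevani} and finite sums~\cite{zhougu,peng}. The dependence on $\rho$ is studied in~\cite{zhougu} for linear-span methods. Gradient descent was recently shown to be optimal already in fixed dimension~\cite{gd7,fixed}.
\item For Lipschitz functions, the subgradient method takes $O(\TT G^2/\eps^2)$ queries~\cite{dd}. Li and Pan~\cite{lipan} determine the randomized first-order complexity, and Liu~\cite{liu} treats parallel queries.
\item For exact function values, Xia and Yuan~\cite{xia} prove a bound of order $p\min\{\TT,G^2/\eps^2\}$ using smooth instances. For a single convex problem, Zhang, Zhang, Qi and Lin~\cite{zhang} obtain a near-optimal bound by an argument that involves no chain.
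\end{itemize}

\subsection{Our results}
Fix an exact oracle. For a convex $g\colon\R^d\to\R$ let $g^*=\min_Bg$, and call $w\in B$ a \emph{solution} if $g(w)\le g^*+1$. We compare two complexities:
\begin{itemize}
\item $\mathsf C(d,G)$ is the least number of queries with which some algorithm solves, with probability greater than $1/2$, every convex $g$ that is $G$-Lipschitz on $B$ and has $g(0)=0$ and $g^*\ge-3$.
\item $\mathsf N_p$ is the least number of queries with which some algorithm outputs an $\eps$-near-stationary point, with probability at least $2/3$, for every $G$-Lipschitz instance of~\eqref{eq:main}.
\end{itemize}

\begin{theorem}[Equivalence]\label{thm:equiv}
There are universal constants $c,C$ such that the following holds for every exact oracle of width $K$. Let $\Gamma=G/\eps$, and suppose $\TT\ge C$ and $\Gamma\ge C\log^3\TT$.
\begin{enumerate}
\item For every $p$, we have $\mathsf N_p\le100\,\TT\,\mathsf C(p,16\Gamma)$.
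\item Let $Q=\mathsf C(d,c\Gamma)$. For every $p\ge C\Gamma^2\big(d+\log(KQ\TT)\big)$, we have $\mathsf N_p\ge c\,\TT\,(Q-1)$.
\end{enumerate}
In particular, writing $\mathsf C(\Gamma)=\sup_d\mathsf C(d,\Gamma)$,
\[
c\,\frac{\rho\Delta}{\eps^2}\,\big(\mathsf C(cG/\eps)-1\big)\ \le\ \sup_p\mathsf N_p\ \le\ 100\,\frac{\rho\Delta}{\eps^2}\,\mathsf C(16G/\eps).
\]
\end{theorem}

Item 1 is a simple form of the known outer loop. The new statement is item 2. It follows from Theorem~\ref{thm:lift}, which also covers smooth functions and, under a tail condition, nearly preserves the dimension.

\begin{remark}[Scope]
Nonlocal oracles, such as proximal maps, are not covered. Without the tail condition our construction multiplies the dimension. For finite sums we prove the transfer of lower bounds, not an equivalence.
\end{remark}

\section{The basic construction: a clock}\label{sec:clock}
We construct a random smooth function whose descent stalls at $T=2^H$ successive places. In Section~\ref{sec:lift}, solving the $j$-th convex problem will release the $j$-th stall. Fix $C^\infty$ functions on $\R$ as follows:
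\begin{itemize}
\item $\beta$ is nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
\item $v$ and $\omega$ are nondecreasing and constant on $(-\infty,\frac12]$. Moreover $v'\ge1$ on $[1,2]$ and $v=0$ on $[3,\infty)$, while $\omega'\ge1$ on $[1,13]$ and $\omega=0$ on $[14,\infty)$. Put $c_0=-v(0)-\omega(0)\ge1$.
\item $\varphi$ is convex, zero on $(-\infty,\frac12]$ and affine on $[3,\infty)$, with $\varphi,\varphi',\varphi''\ge2$ on $[1,2]$.
\end{itemize}

\paragraph{Registers and locks.}
The variable $z=(z_0,\dots,z_{2H})$ consists of \emph{registers} $z_i\in\R^m$. Register $i$ has radius $r_i=3\cdot2^\ell/(\ell+1)^2\ge1$, where $\ell=\lceil i/2\rceil$. A \emph{lock} on register $i$, with $r=r_i$, has a \emph{key} $u$ drawn uniformly from $6rB$. All keys are independent. The lock defines the functions
\[
t=\norm{z_i-u}/r,\qquad \sigma=\beta(t),\qquad V=r\,v(t),\qquad W=r\,\omega(t).
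\]
Thus $\sigma$ is a gate around the key, $V\le0$ is a short-range well, and $W\le0$ is a long-range well. We say that $z$ \emph{touches} the lock if $t\le3$. Comparing volumes, a fixed $z$ does so with probability at most $2^{-m}$.

\paragraph{Modules.}
A \emph{module} $(\Psi,e,D,\pi)$ consists of a potential $\Psi$, an exit gate $e$, a number $D$ and a list $\pi$ of weight functions. The empty module is $\mathcal I=(0,1,0,\emptyset)$. The module $\mathcal C_0=(V,\sigma,c_0r_0,(1))$ uses one lock on register $0$, called a \emph{base lock}. The \emph{join} $\mathcal M'\star_i\mathcal M''$ of two modules uses a new lock on a register $i$ that neither of them uses:
\begin{equation}\label{eq:join}
\begin{gathered}
\Psi=V+(1-\sigma)\big(\Psi'+e'W\big)+\sigma\big(\Psi''-D'+r\omega(0)\big),\\
e=\sigma e'',\qquad D=D'+D''+c_0r,\qquad \pi=\big((1-\sigma)\pi',\ \sigma\pi''\big).
\end{gathered}
\end{equation}
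Reaching the exit of $\mathcal M'$ turns on $W$. This well leads to the key, and the key turns on $\mathcal M''$. With $\mathcal C'_{\ell-1},\mathcal C''_{\ell-1}$ independent copies on the same registers, define
\[
\mathcal C_\ell=\big(\mathcal C'_{\ell-1}\star_{2\ell-1}\mathcal C''_{\ell-1}\big)\star_{2\ell}\mathcal I .
\]
The second join widens the exit gate, which keeps the curvature bounded.

\paragraph{The clock.}
Let $\Psi$ and $\pi_1,\dots,\pi_T$ be the potential and weights of $\mathcal C_H$, and set
\[
\Phi(z)=\Psi(z)+\sum_{i=0}^{2H}r_i\,\varphi\big(\norm{z_i}/r_i-6\big).
\]
There are $3T-2$ locks. We order those of a join by listing the locks of $\mathcal M'$, then the new lock, then those of $\mathcal M''$. Let $\KK_j$ be the set of locks strictly before the $j$-th base lock. Let $W_j$ be the long-range well of that base lock. It does not appear in $\Phi$, which is why descent stalls.

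\begin{proposition}\label{prop:clock}
For every choice of keys:
\begin{enumerate}
\item \textbf{(size)} $\Phi(0)-\inf\Phi\le CT$, $\norm{\nabla\Phi}\le C\log^3(2T)$, and $\norm{\nabla^q\Phi}\le C_q$ for $q\ge2$. Also $\pi_j\ge0$, $\sum_j\pi_j\le1$, and $\sum_j\norm{\nabla^q\pi_j}\le C_q$ for $q\ge1$.
\item \textbf{(descent)} If the last lock has $t\ge2$ at $z$, there is a unit vector $\xi$ such that either
\begin{enumerate}
\item $\partial_\xi\Phi(z)\le-1$, or
\item for some $j$, $\pi_j=1$ near $z$, $\partial_\xi\Phi(z)\le0$ and $\partial_\xi W_j(z)\le-1$.
\end{enumerate}
\item \textbf{(hiding)} Define $\Phi^{(j)}$ and $\pi_i^{(j)}$ by replacing $\sigma$ and $V$ by $0$ in all locks outside $\KK_j$. These functions depend only on the keys of $\KK_j$, and $\pi_i^{(j)}=0$ for $i>j$. They agree with $\Phi$ and $\pi_i$ near every $z$ that touches no lock outside $\KK_j$.
\end{enumerate}
\end{proposition}

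The proof is in Appendix~\ref{app:clock}.

\section{The lifting theorems}\label{sec:lift}
Throughout this section $T=2^H$, $Q\ge1$, the oracle has width $K$, and
\[
\nu=\frac1{100KQT^2},\qquad m=\lceil\log_2(1/\nu)\rceil .
\]
The clock then has $(2H+1)m=O(\log(2T)\log(2KQT))$ variables. A function $F$ \emph{defeats} an algorithm at level $c$ if, with probability greater than $1/3$, every $x$ within distance $1$ of the output has $\dist(0,\partial F(x))\ge c$.

\subsection{Exact oracles}
\begin{defn}[Quiet distributions]
Let $G,A\ge1$. A distribution over convex functions on $\R^d$ is \emph{$(G,A,\nu)$-quiet} if its functions are $G$-Lipschitz on $B$ and satisfy $g(0)\le A$ and $g^*\ge-A$, and if
\[
\Prob\big(g(w)>A\big)\le\nu\qquad\text{for each fixed }w\in B .
\]
\end{defn}

This condition concerns one point at a time and does not refer to algorithms. Any instance in the definition of $\mathsf C(d,G)$ becomes quiet after a random embedding; see Appendix~\ref{app:equiv}.

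\begin{theorem}[Lifting for exact oracles]\label{thm:lift}
Let $\mathfrak D$ be a family of $(G,A,\nu)$-quiet distributions on $\R^d$ that is $Q$-hard for an exact oracle, and let $p=d+(2H+1)m$. Every algorithm making at most $TQ/10$ queries is defeated at level $c$ by a function $F\colon\R^p\to\R$ such that:
\begin{enumerate}
\item $F$ is $C_A$-weakly convex and $C_A(G+\log^3(2T))$-Lipschitz, and $F(0)-\inf F\le C_AT$.
\item Suppose $q\ge2$, $M\ge1$, and all instances are $C^q$ with $\norm{\nabla^ig}\le GM^{i-1}$ on $B$ for $1\le i\le q$. Then $F$ is $C^q$ and $\norm{\nabla^qF}\le C_{A,q}\,G\big(M+G\log^2(2T)\big)^{q-1}$.
\end{enumerate}
\end{theorem}

\paragraph{The hard function.}
Draw $g_1,\dots,g_T$ independently from members of $\mathfrak D$. They all use the same variable $w\in\R^d$. Put $\delta=1/(60A)$ and $a_0=1/(10r_0|\omega(0)|)$, so that $-\frac1{10}\le a_0W_j\le0$. Define
\begin{align*}
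y_0&=-2A+(G+2A)\,\varphi\big((\norm w-1+3\delta)/\delta\big),\\
y_j&=\beta\big((\norm w-1+2\delta)/\delta\big)\,g_j(w)-4A\big(1-\pi_j(z)\big),\\
y_j'&=g_j^*+\tfrac12+a_0W_j(z)-4A\big(1-\pi_j(z)\big),
\end{align*}
and, with $C_0$ a large constant depending on $A$,
\begin{equation}\label{eq:F}
F(w,z)=C_0\,\Phi(z)+\smax_{1/10}\big(y_0,y_1,\dots,y_T,y_1',\dots,y_T'\big).
\end{equation}
The clock switches problems on by shifting them vertically. This is why the weak convexity constant does not depend on $G$. The entry $y_j'$ is a floor just above the minimum of $g_j$. It carries the missing well $W_j$, which can be seen only from a solution of $g_j$.

\subsection{Incremental oracles}
Formula~\eqref{eq:F} is not affine in $g_j$, so it does not respect finite sums. For these we use a different function with the same clock.

Fix $L\ge1$, $\theta\in(0,1]$ and $b\in B$. A \emph{proximal instance} is a tuple of $C^2$ functions $g_1,\dots,g_n$ on $\R^d$ with $g_i(0)=0$, $\nabla g_i(0)=0$ and $\norm{\nabla^2g_i}\le L$, whose average $\bar g$ is convex. Its solutions are the points within distance $\theta$ of
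\[
w^*=\operatorname*{argmin}_w\ \bar g(w)+\tfrac12\norm{w-b}^2 .
\]
A smooth Catalyst subproblem takes this form after rescaling and subtracting from each component its tangent at the prox-center.

\begin{theorem}[Lifting for finite sums]\label{thm:sum}
Suppose that a family of distributions over proximal instances is $Q$-hard for an incremental oracle. There is a dimension $p\le C_\theta TL^2(d+m)$ in which every algorithm making at most $TQ/10$ queries is defeated at level $\theta/4$ by some $F=\frac1n\sum_iF_i$ with the following properties. Each $F_i$ satisfies $\norm{\nabla^2F_i}\le C_\theta L$, the average $F$ is $C_\theta$-weakly convex, and $F(0)-\inf F\le C_\theta T$. If all $g_i$ are convex, then each $F_i$ is $C_\theta$-weakly convex.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lift}.

\begin{remark}[Rescaling]\label{rem:scale}
Suppose $F$ is $C_1$-weakly convex and defeats an algorithm at level $c_1$, with $c_1\le1\le C_1$. Put $s=2C_1\eps/(c_1\rho)$ and $f(x)=(\rho s^2/C_1)F(x/s)$. Then $f$ is $\rho$-weakly convex. With probability greater than $1/3$, all its subgradients within distance $s\ge\eps/(2\rho)$ of the rescaled output have norm at least $2\eps$, so this output is not $\eps$-near-stationary. Up to constants, the gap is multiplied by $\eps^2/\rho$, the Lipschitz constant by $\eps$, and $\norm{\nabla^{q+1}F}$ by $\rho^q\eps^{1-q}$. Taking $T$ to be the largest power of two below $c\TT$ gives a lower bound $\Omega(\TT Q)$ for~\eqref{eq:main}.
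\end{remark}

\section{Applications to existing algorithms}\label{sec:appl}
To show that a convex method remains optimal inside the outer loop, it now suffices to exhibit one hard convex distribution. The two corollaries below are proved in Appendix~\ref{app:appl}.

\paragraph{Derivative-free and coordinate methods.}
The \emph{scalar oracle} receives $(x,\xi)$ and returns $f(x)$ and $f'(x;\xi)$. It covers both function values and coordinate derivatives.

\begin{coro}\label{cor:zo}
Let $\Gamma=G/\eps$ and $\Lambda=\log(p\TT)$. If $\TT\ge C$, $\Gamma\ge C\log^3\TT$ and $p\ge C\Lambda^2$, then for the scalar oracle
\[
c\,\Lambda^{-3}\,\TT\,p\min\{\Gamma^2,p\}\ \le\ \mathsf N_p\ \le\ C\,\TT\,p\min\{\Gamma^2,\ p\log p\log\Gamma\}.
\]
The upper bound uses function values only.
\end{coro}

For $p\ge G^2/\eps^2$ the complexity is thus $\tilde\Theta(p\rho\Delta G^2/\eps^4)$, although the values carry no noise. Each earlier bound in Section~\ref{sec:related} gives at most two of the three factors $p$, $\TT$ and $\Gamma^2$ for this problem.

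\paragraph{Accelerated gradient and tensor methods.}
Consider now the instances of~\eqref{eq:main} whose $q$-th derivative is $L_q$-Lipschitz, for a fixed $q\ge1$.

\begin{coro}\label{cor:ho}
Let $k_*=(L_q\eps^{q-1}/\rho^q)^{2/(3q+1)}$ and $\Lambda=\log((1+k_*)\TT)$. Suppose $\TT\ge C$, $k_*\ge C_q\Lambda^{4/3}$ and $p\ge C\Lambda k_*$. With derivatives up to order $q$, the complexity of finding an $\eps$-near-stationary point lies between $c_q\Lambda^{-4/3}\TT k_*$ and $C_q\TT k_*$. The lower bound holds for $C^\infty$ functions even if all derivatives are returned.
\end{coro}

The rate is $\sqrt{L_1\rho}\,\Delta/\eps^2$ for $q=1$ and $L_2^{2/7}\rho^{3/7}\Delta/\eps^{12/7}$ for $q=2$. Up to a logarithm, the dimension need only exceed the cost of one subproblem.

\paragraph{Incremental gradient methods.}
As an illustration, Theorem~\ref{thm:sum} recovers the main term of the bound of Peng, Tang and Jia~\cite{peng}. On $\R\times\R^d$ take $b=(1,0)$ and $g_i(t,u)=t^2+\norm u^2-t\ip{s_i,u}$, with independent $s_i\sim N(0,\frac ndI)$ and mean $\bar s$. Condition on $\norm{s_i}\le2\sqrt n$ and $\norm{\bar s}\le2$, an event whose probability tends to one as $d\to\infty$. This is a proximal instance with $L=4\sqrt n$, and the $u$-part of $w^*$ is $\bar s/(9-\norm{\bar s}^2)=\bar s/8+o(1)$. If at most $n/2$ components have been read, the unread part of $\bar s$ is an independent Gaussian vector of norm at least $2^{-1/2}-o(1)$. For large $d$ the distribution is therefore $\lceil n/2\rceil$-hard with $\theta=1/20$. Rescaling gives $\Omega(n\rho\Delta/\eps^2)$ queries when the components have smoothness $L\asymp\sqrt n\rho$, that is, $\Omega(\sqrt nL\Delta/\eps^2)$.

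\appendix
\section{Analysis of the clock}\label{app:clock}
We prove the three parts of Proposition~\ref{prop:clock} in turn.

\paragraph{Size.}
By induction, every module has $-D\le\Psi\le0$ and $0\le e\le1$, and its weights are nonnegative with sum at most one. The number $D_\ell$ of $\mathcal C_\ell$ satisfies $D_\ell=2D_{\ell-1}+2c_0r_{2\ell}$. Since $\sum_\ell r_{2\ell}2^{-\ell}<\infty$, we get $D_\ell\le C2^\ell$. The confining sum in $\Phi$ is nonnegative and vanishes at $0$, so the gap is at most $CT$.

Consider either join at level $\ell$, with radius $r$. Its gate $e'$ is a product of at most two gates whose radii lie in $[r/2,2r]$. Hence the $q$-th derivatives of $\sigma$ and $e'$ are at most $C_qr^{-q}$, and those of $V$ and $(1-\sigma)e'W$ are at most $C_qr^{1-q}$. Let $N_q=\sup\norm{\nabla^q\Psi}$ and $P_q=\sup\sum_j\norm{\nabla^q\pi_j}$. Let $N_q',P_q'$ be the larger of the corresponding quantities for the two joined modules. As $r\le D$, Leibniz's rule gives
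\[
N_q\le N_q'+C_q\Big(Dr^{-q}+\sum_{i=1}^{q-1}N_i'\,r^{i-q}\Big),\qquad
P_q\le P_q'+C_q\sum_{i=0}^{q-1}P_i'\,r^{i-q}.
\]
Since $D/r\le C(\ell+1)^2$, we obtain $N_1\le C(\ell+1)^3$. By induction on $q$, the increments of $N_q$ for $q\ge2$, and of $P_q$ for $q\ge1$, are at most $C_q(\ell+1)^3/r$. This is summable in $\ell$. The confining sum has gradient at most $C(H+1)$ and higher derivatives at most $C_q\sum_ir_i^{-1}\le C_q$.

\paragraph{Descent.}
Regard $\Psi$ and $e$ as functions of the variables $t$ of all the locks. For the new lock of a join,
\begin{equation}\label{eq:mono}
\partial_t\Psi=rv'(t)+(1-\sigma)e'\,r\omega'(t)+\beta'(t)\big[\Psi''-D'+r\omega(0)-\Psi'-e'W\big]\ \ge\ rv'(t),
\end{equation}
because the bracket and $\beta'$ are both nonpositive. Using $W\le0$, it follows by induction that $\Psi$ is nondecreasing and $e$ is nonincreasing in every $t$.

Suppose $\norm{z_i}>7r_i$ for some $i$, and let $\xi$ move $z_i$ toward the origin. This decreases the distance to every key on register $i$, so $\partial_\xi\Psi\le0$. The confining sum has derivative at most $-2$, and (a) holds.

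Suppose instead that $\norm{z_i}\le7r_i$ for all $i$, so that every lock has $t\le13$. We prove the following for every module in the construction.

\smallskip
\emph{Claim. Either $e(z)=1$, or there is a unit vector $\xi$ that moves one register toward one of its keys, has $\partial_\xi e\ge0$, and satisfies (a) or (b) with $\Psi$ in place of $\Phi$.}
\smallskip

This is clear for $\mathcal I$. For $\mathcal C_0$, we have $e=1$ if $t<1$. Otherwise, moving toward the key gives (a) if $t\le2$ and (b) if $t>2$. For a join, consider the value of $t$ at the new lock.
\begin{itemize}
\item If $1\le t\le2$, move toward the new key. Neither submodule uses this register, so~\eqref{eq:mono} gives (a), and $\partial_\xi e=e''\partial_\xi\sigma\ge0$.
\item If $t<1$, then $\sigma=1$ near $z$. There $\Psi=V+\Psi''+\text{const}$ and $e=e''$, so the claim is inherited from $\mathcal M''$.
\item If $t>2$, then $\Psi=V+\Psi'+e'W$ and $e=0$ near $z$. If $e'(z)=1$, moving toward the new key gives (a), since $\omega'(t)\ge1$. Otherwise take the direction supplied by $\mathcal M'$. The additional term $W\partial_\xi e'$ is nonpositive, so (a) or (b) is inherited.
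\end{itemize}
This proves the claim. The exit gate of $\mathcal C_H$ is the gate of the last lock, and it vanishes at $z$ by assumption. Finally, moving a register toward a point of $6r_iB$ does not increase the confining sum.

\paragraph{Hiding.}
Call the locks outside $\KK_j$ closed. After the replacement, the key of a closed lock can appear only in the term $e'W$ of its own join. Base locks have no such term. By induction, $e'$ has as a factor the gate of the last lock of $\mathcal M'$, which immediately precedes the new lock. The first closed lock is a base lock, so the predecessor of any other closed lock is closed, and $e'W$ vanishes. For $i>j$, the weight $\pi_i$ has as a factor the gate of the join that separates the base locks $j$ and $i$, and this lock is closed. The last assertion holds because $\sigma$ and $V$ vanish on the open set $\{t>3\}$.\qed

\section{Analysis of the lifting}\label{app:lift}
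\subsection{Counting stages}
Both theorems use the same argument. Let $X_j$ be the $j$-th convex instance, drawn from a distribution $\mathcal D_j\in\mathfrak D$ to be chosen. For Theorem~\ref{thm:sum}, $X_j$ also includes an independent random matrix $U_j$. The $X_j$ are independent of each other and of the keys. We will construct functions $F^{(j)}$, and sets $S_j,E_j\subset\R^p$ determined by $X_j$, such that:
\begin{itemize}
\item[(H1)] $F^{(j)}$ arises from the $j$-th instance by a substitution that the oracle obeys. The other ingredients depend only on $X_1,\dots,X_{j-1}$, $U_j$ and the keys of $\KK_j$. The map $P$ sends $S_j$ to solutions.
\item[(H2)] $\Prob(x\in E_j)\le\nu$ for each fixed $x$.
\item[(H3)] $F=F^{(j)}$ near every $x\notin S_j\cup\bigcup_{i>j}E_i$ that touches no lock outside $\KK_j$.
\end{itemize}
For finite sums, (H1) and (H3) refer to the tuples of components.

\begin{lemma}\label{lem:stages}
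Assume (H1)--(H3). For any algorithm making at most $TQ/10$ queries, the $\mathcal D_j$ can be chosen so that its output touches the last lock with probability at most $\frac59+\frac4{100}$.
\end{lemma}

\begin{proof}
Treat the output as one more query. There are then at most $KTQ$ query points. We define an \emph{ideal run}, which starts in stage $j=1$ and uses the same randomness as the real run. When a query is issued, increase $j$ as long as $j\le T$ and the query contains a point of $S_j$. If $j=T+1$, stop. Otherwise answer the query using $F^{(j)}$. Call a stage \emph{short} if it ends with fewer than $Q$ queries answered in it.

Suppose $\mathcal D_1,\dots,\mathcal D_{j-1}$ have been chosen, and consider the following algorithm for the convex problem. It samples the keys, $X_1,\dots,X_{j-1}$ and $U_j$, and simulates the ideal run until stage $j$ begins. This needs no access to the $j$-th instance. It then answers $Q$ queries, starting with the pending one, according to $F^{(j)}$, using (H1) and its own oracle. If stage $j$ is short, this algorithm queries a solution. By $Q$-hardness, we can choose $\mathcal D_j$ so that stage $j$ is short with probability at most $1/2$.

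If all $T$ stages end, at most $TQ/10$ queries were answered, so at least $9T/10$ stages are short. By Markov's inequality, this has probability at most $5/9$.

Call the ideal run \emph{bad} if a point answered in some stage $j$ lies in a set $E_i$ with $i>j$, or touches a lock outside $\KK_j$. The points answered in stages $1,\dots,J$ are independent of $X_{J+1},\dots,X_T$ and of the keys outside $\KK_J$. For the set $E_i$, apply this with $J=i-1$. For a lock, apply it with the largest $J$ such that the lock is outside $\KK_J$. A union bound shows that the run is bad with probability at most $KTQ(T\nu+3T2^{-m})\le4/100$.

If neither event occurs, then (H3) and locality show by induction that the real and ideal runs coincide. The last lock belongs to no $\KK_j$, so the output does not touch it.
\end{proof}

All radii are at least one. If the output does not touch the last lock, Proposition~\ref{prop:clock}(2) therefore applies at every point within distance $1$ of the output.

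\subsection{Proof of Theorem~\ref{thm:lift}}
\paragraph{Regularity.}
If $\norm w\ge1-2\delta$, then $y_0\ge2G+2A$ and every other entry is at most $G+A$. Near such a point,
\begin{equation}\label{eq:wall}
F=C_0\Phi+y_0 .
\end{equation}
On $\{\norm w<1-\delta\}$ the cutoff in $y_j$ equals one. There, each entry is a convex $C_AG$-Lipschitz function of $w$ plus a function of $z$ whose $q$-th derivative is at most $C_{A,q}$ for all $q\ge1$. Adding $C_A\norm z^2$ makes every entry convex. By Lemma~\ref{lem:smax}(1), $\smax$ is convex and nondecreasing, and it commutes with adding the same number to all entries. Together with~\eqref{eq:wall} and Proposition~\ref{prop:clock}(1), this shows that $F+C_A\norm z^2$ is locally convex, hence convex. The Lipschitz bound follows on the same two regions. The gap bound follows from $F\ge C_0\inf\Phi-2A$ and $F(0)\le C_0\Phi(0)+A+1$.

For item 2, apply the chain rule on $\{\norm w<1-\delta\}$. A term containing the $i$-th derivative of $\smax$ is at most $C_{A,q}\log^{2(i-1)}(2T)\,G^iM^{q-i}$. Sum over $1\le i\le q$, and use~\eqref{eq:wall} elsewhere.

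\paragraph{Absence of stationary points.}
Let $w_j^*$ be the minimizer of $g_j$ on $B$ of least norm, and let $w_j^\circ=(1-3\delta)w_j^*$. By convexity,
\[
g_j(w_j^\circ)\le g_j^*+6A\delta=g_j^*+\tfrac1{10}.
\]
Let $\mathcal E$ be the event that $g_i(w_j^\circ)\le A$ for all $i\ne j$. By independence and quietness, it fails with probability at most $T^2\nu\le1/100$.

Assume $\mathcal E$, and take a point $(w,z)$ at which Proposition~\ref{prop:clock}(2) applies. If $\norm w\ge1-2\delta$, then~\eqref{eq:wall} has slope at most $-1$ in the direction $-w/\norm w$. Assume now $\norm w<1-2\delta$. In case (a), the derivative along $(0,\xi)$ is at most $-C_0+C_A$, and we choose $C_0$ to make this at most $-1$.

In case (b), $\pi_j=1$ and all other weights vanish near $z$. The entries $y_i'$ with $i\ne j$ are at most $-3A+\frac12$, so they are inactive. Every active entry is at least
\[
y_j'-\tfrac1{10}\ \ge\ g_j^*+\tfrac3{10}.
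\]
At $(w_j^\circ,z)$, on the other hand, we have $y_0=-2A$, $y_j\le g_j^*+\frac1{10}$, and $y_i\le-3A$ for $i\notin\{0,j\}$. All these values are at most $g_j^*+\frac1{10}$. Consider the direction $(w_j^\circ-w,\xi)$, whose norm is at most $3$. By convexity in $w$, each active entry among $y_0,\dots,y_T$ has derivative at most $-\frac15$ in this direction. The entry $y_j'$ has derivative at most $-a_0$, and $\partial_\xi\Phi\le0$. The gradient of $\smax$ is a probability vector supported on active entries, and $a_0\le\frac15$. Hence the derivative of $F$ is at most $-a_0$. In all cases, $\dist(0,\partial F(w,z))\ge a_0/3$.

\paragraph{Hiding.}
Let
\[
S_j=\{(w,z):w\text{ is a solution of }g_j\},\qquad E_j=\{(w,z):w\in B,\ g_j(w)>A\}.
\]
Define $F^{(j)}$ by~\eqref{eq:F}, using $\Phi^{(j)}$ and $\pi_i^{(j)}$, and replacing the entries $y_i$ for $i>j$ and $y_i'$ for $i\ge j$ by the constant $-3A$. This constant is always inactive because $y_0\ge-2A$. The function $F^{(j)}$ involves neither $g_j^*$ nor $W_j$, and it has the form~\eqref{eq:sub1} with $g=g_j$ and $P(w,z)=w$. Thus (H1) holds, and (H2) is quietness.

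For (H3), Proposition~\ref{prop:clock}(3) handles the clock. It remains to check that the replaced entries are inactive in $F$ at the given point, and hence near it. For $i>j$ we have $\pi_i=0$, so $y_i\le-3A$ and $y_i'\le-3A+\frac12$. The entry $y_j'$ is inactive by~\eqref{eq:wall} if $\norm w\ge1-2\delta$. Otherwise $g_j(w)>g_j^*+1$, so $y_j>y_j'+\frac12$.

By Lemma~\ref{lem:stages}, with probability at least $1-\frac59-\frac5{100}>\frac13$ the event $\mathcal E$ holds and the output does not touch the last lock. By averaging, some realization of $F$ defeats the algorithm.\qed

\subsection{Proof of Theorem~\ref{thm:sum}}
We use the standard bound for random projections~\cite{vershynin}. If $U$ is a uniformly random $d'\times d$ matrix with orthonormal columns and $x$ is fixed, then
\begin{equation}\label{eq:proj}
\Prob\Big(\norm{U^\top x}^2>C\,\frac{d+\log(1/\nu)}{d'}\,\norm x^2\Big)\le\nu .
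\end{equation}

\paragraph{Flattening.}
For $0<\delta\le1$ define
\[
\tilde g_i(w)=\big(1-\beta(\norm w/\delta)\big)g_i(w)+C_2L\delta^2\varphi(\norm w/\delta).
\]
Since $|g_i(w)|\le L\norm w^2/2$ and $\norm{\nabla g_i(w)}\le L\norm w$, the first term has Hessian of norm at most $CL$. On the shell $\delta\le\norm w\le2\delta$, the Hessian of the second term is at least $C_2L\,I$. For a large constant $C_2$, the average of the $\tilde g_i$ is therefore convex on the shell, and it is clearly locally convex elsewhere. Moreover $\tilde g_i=0$ on $\frac\delta2B$, $\norm{\nabla^2\tilde g_i}\le CL$, and $\norm{\nabla\tilde g_i-\nabla g_i}\le CL\delta$. Fix $\delta=c\theta/L$ so that the last bound is at most $\theta/4$.

\paragraph{The hard function.}
Let $g^j=(g^j_i)_i$ be the $j$-th instance, with minimizer $w_j^*$. We have $\norm{w_j^*}\le1$, because the proximal map of $\bar g^j$ is nonexpansive and fixes $0$. Take $d'=\lceil C(d+m)/\delta^2\rceil$, independent matrices $U_j$ as in~\eqref{eq:proj}, and variables $x_j\in\R^{d'}$. With $x_j^*=U_jw_j^*$, set
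\begin{align*}
J_i^j(x_j)&=\beta(\norm{x_j}/4)\,\tilde g_i^j(U_j^\top x_j)+C_3L\,\varphi(\norm{x_j}/4),\\
R^j(x_j,z)&=\tfrac12\beta(\norm{x_j}/4)\norm{x_j-U_jb}^2+\beta\big(2\norm{x_j-x_j^*}/\theta\big)W_j(z),\\
F_i&=C_0\Phi(z)+\sum_{j=1}^T\big[J_i^j(x_j)+\pi_j(z)R^j(x_j,z)\big].
\end{align*}
The first term of $J_i^j$ has gradient and Hessian of norm at most $CL$. For a large constant $C_3$, the shell argument shows that the average $\bar J^j$ is convex. It vanishes near $0$, so it is nonnegative. If each $g_i^j$ is convex, the same arguments show that each $J_i^j$ is convex. The Hessian of $\sum_jJ_i^j$ is block diagonal with norm at most $CL$. By Proposition~\ref{prop:clock}(1), $\sum_j\pi_jR^j$ and its first two derivatives are bounded by $C_\theta$. The claimed smoothness, weak convexity and gap follow.

\paragraph{Absence of stationary points.}
In case (a) of Proposition~\ref{prop:clock}(2), the slope along $\xi$ is at most $-1$ once $C_0$ is large in terms of $\theta$. In case (b) there are three possibilities.
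\begin{itemize}
\item If $\norm{x_j-x_j^*}<\theta/2$, then $\partial_\xi F\le\partial_\xi W_j\le-1$.
\item If $\norm{x_j}\ge4$, move $x_j$ toward $0$. The slope is at most $-C_3L/2+CL\le-1$ for $C_3$ large.
\item Otherwise, move $x_j$ toward $x_j^*$ at unit speed. This point minimizes the $1$-strongly convex function $\bar g^j(U_j^\top x_j)+\frac12\norm{x_j-U_jb}^2$, whose slope is therefore at most $-\theta/2$. Flattening adds at most $\theta/4$. The terms containing $\varphi(\norm{x_j}/4)$ and $W_j$ do not increase, so the total slope is at most $-\theta/4$.
\end{itemize}

\paragraph{Hiding.}
Let $S_j=\{\norm{U_j^\top x_j-w_j^*}\le\theta\}$ and $E_j=\{\norm{x_j}\le8,\ \norm{U_j^\top x_j}\ge\delta/2\}$. Then (H2) follows from~\eqref{eq:proj}. To define $F_i^{(j)}$, use $\Phi^{(j)}$ and $\pi_l^{(j)}$, delete the first term of $J_i^l$ for $l>j$, and delete the second term of $R^j$. The result has the form~\eqref{eq:sub2} with $Px=U_j^\top x_j$, which gives (H1). The deleted terms vanish near any point outside $S_j\cup\bigcup_{l>j}E_l$, which gives (H3). Lemma~\ref{lem:stages} and averaging complete the proof.\qed

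\section{Global complexity: proof of Theorem~\ref{thm:equiv}}\label{app:equiv}
\paragraph{Upper bound.}
Put $r=\eps/(2\rho)$ and $\gamma=\rho r^2/4=\eps^2/(16\rho)$. At a point $x$, the function
\begin{equation}\label{eq:h}
h(w)=\gamma^{-1}\big(f(x+rw)-f(x)+\rho r^2\norm w^2\big)
\end{equation}
is $4$-strongly convex and $16\Gamma$-Lipschitz on $B$, and $h(0)=0$. Its minimizer $\hat w$ satisfies $h(\hat w)\le-2\norm{\hat w}^2$. If $x$ is not $\eps$-near-stationary, then $\norm{\hat w}>1$, and convexity gives $\min_Bh\le-2$.

Fix a smooth, convex, nondecreasing $\tau\ge-3$ with $\tau(t)=t$ for $t\ge-2$. Then $g=\tau\circ h$ is one of the instances defining $\mathsf C(p,16\Gamma)$, and queries to $g$ can be simulated by~\eqref{eq:sub1}. Starting from $x_0=0$, run an optimal convex algorithm on $g$ at $x=x_k$. Let $x_{k+1}$ have the least value of $f$ among $x_k$ and the points queried.

If $x_k$ is not $\eps$-near-stationary, every solution has $h\le-1$. In that case $f$ decreases by at least $\gamma$ with probability at least $1/2$. The expected number of such indices $k$ is thus at most $2\Delta/\gamma=32\TT$. A uniformly chosen point among the first $\lceil96\TT\rceil$ iterates is near-stationary with probability at least $2/3$. The cost is at most $1+\lceil96\TT\rceil\,\mathsf C(p,16\Gamma)$ queries.

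\paragraph{Lower bound.}
Let $G_0=c\Gamma\ge1$, and assume $Q\ge2$. Use the clock with $T$ as in Remark~\ref{rem:scale} and with $Q-1$ in place of $Q$, and put $d'=p-(2H+1)m$. For each instance $g$ in the definition of $\mathsf C(d,G_0)$, consider the law of $x\mapsto g(U^\top x)$ on $\R^{d'}$. We have $g(U^\top x)\le G_0\norm{U^\top x}$ on $B$. By~\eqref{eq:proj} and the assumption on $p$, this law is $(G_0,3,\nu)$-quiet.

An algorithm for these laws yields one for $g$: sample $U$ and use~\eqref{eq:sub1}, noting that $U^\top$ maps solutions to solutions. The family is therefore $(Q-1)$-hard. Apply Theorem~\ref{thm:lift} and Remark~\ref{rem:scale}. The rescaled function has Lipschitz constant at most $C\eps(G_0+\log^3(2T))\le G$.\qed

\section{Detailed derivation of the rates}\label{app:appl}
Let $b_1,\dots,b_k$ be independent standard Gaussian vectors in $\R^d$, with $k\ge2$ and $d\ge Ck\log(k/\nu)$. Put $\ell_i(w)=6\sqrt{k/d}\,\ip{b_i,w}$. Let $\mathcal R$ be the event that the matrix with rows $b_i$ has all its singular values in $[\sqrt d/2,2\sqrt d]$. It has probability at least $0.9$~\cite{vershynin}. On $\mathcal R$, each $\ell_i$ is $12\sqrt k$-Lipschitz and
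\[
\min_{w\in B}\max_i\ell_i(w)=-6\sqrt{k/d}\,\min_\lambda\Big\|\sum_i\lambda_ib_i\Big\|\in[-12,-3],
\]
where $\lambda$ ranges over probability vectors. For fixed $w\in B$ we also have $\Prob(\max_i\ell_i(w)>10)\le ke^{-d/k}$. Let $\zeta_1,\dots,\zeta_k$ be independent and uniform on $[0,1]$. Conditioned on $\mathcal R$, both
\[
g^{\rm ns}=\max_i\ell_i\qquad\text{and}\qquad g^{\rm sm}=\smax_{1/k}(\ell_1+\zeta_1,\dots,\ell_k+\zeta_k)
\]
are then $(12\sqrt k,12,\nu)$-quiet. On $\mathcal R$, solutions satisfy $g^{\rm ns}\le-1$ and $g^{\rm sm}<0$ respectively. To prove hardness, it suffices to bound by $0.4$ the unconditional probability of querying such a point of $B$. We may fix the seed of the algorithm.

\subsection{Scalar oracle}
The distribution of $g^{\rm ns}$, and the idea of tracking the posterior mean of $\sum_ib_i$, are due to Zhang, Zhang, Qi and Lin~\cite{zhang}. For value queries their bound is better than the next one by a logarithm. We give a short proof that also allows directional derivatives.

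\begin{lemma}\label{lem:zo}
The conditional law of $g^{\rm ns}$ is $Q$-hard for the scalar oracle whenever $Q\le c\,dk/\log^2k$.
\end{lemma}

\begin{proof}
Answer a query $(w,\xi)$ by visiting the indices in a fresh uniformly random order. Index $i$ \emph{publishes} the pair $(\ip{b_i,w},\ip{b_i,\xi})$ if it is lexicographically larger than all pairs already published for this query. Otherwise it passes. The last published pair determines the oracle's answer. The $l$-th index visited publishes with probability at most $1/l$. Stop the whole process at the $M$-th publication, where $M=\lceil10Q(1+\log k)\rceil$. By Markov's inequality, this happens with probability at most $0.1$.

Now fix the orders. Let $\Pi$ be the transcript, $\mu_i=\E[b_i\mid\Pi]$, and $\mathcal V=\sum_i\E\norm{\mu_i}^2$. Each message is a function of the earlier messages and a single $b_i$. The vectors therefore remain conditionally independent, and each message changes the conditional mean of only one of them. Orthogonality of martingale increments gives
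\begin{equation}\label{eq:orth}
\E\Big\|\sum_i\mu_i\Big\|^2=\mathcal V .
\end{equation}

To bound $\mathcal V$, view $\mathbf b=(b_i)$ and $\mu=(\mu_i)$ as vectors in $\R^{dk}$, and fix $\mu$ as a measurable function of the transcript. The \emph{pattern} of a run is the set of its at most $Qk$ messages that are publications. Since $M\ge Q$, there are at most $(ek)^M$ patterns. For a fixed pattern, consider the run in which that pattern is imposed. It reads at most $2M$ adaptively chosen linear forms of $\mathbf b$ and then computes $\mu$. Include $\mu$ as one more direction and orthonormalize the directions successively. The resulting coordinates of $\mathbf b$ are independent standard Gaussians. Hence $Z=\ip{\mu,\mathbf b}^2/\norm\mu^2$, with $0/0=0$, is stochastically dominated by $\chi^2_{2M+1}$, and $\E e^{Z/4}\le2^{M+1}$.

The actual run is one of the imposed runs. By Jensen's inequality, its variable $Z$ satisfies
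\[
\E Z\le4\log\big((ek)^M2^{M+1}\big)\le CM\log k .
\]
Since $\mathcal V=\E\ip{\mu,\mathbf b}\le\sqrt{\mathcal V\,\E Z}$, we conclude that $\mathcal V\le CM\log k$.

Let $\hat w$ be the first queried point of $B$ for which the transcript shows $g^{\rm ns}\le-1$, and let $\hat w=0$ if there is none. If $\hat w\ne0$, then $\ip{\sum_ib_i,\hat w}\le-\sqrt{dk}/6$. By~\eqref{eq:orth},
\[
\frac{\sqrt{dk}}6\,\Prob(\hat w\ne0)\le-\E\Big\langle\sum_i\mu_i,\hat w\Big\rangle\le\sqrt{CM\log k}.
\]
For small $c$, this gives $\Prob(\hat w\ne0)\le0.3$. Adding the probability of stopping gives $0.4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zo}]
Take $k=\lfloor c\min\{\Gamma^2,p/\Lambda\}\rfloor\ge2$ and $Q=\lfloor c\,pk/\log^2k\rfloor$. Then $\log(k/\nu)=O(\Lambda)$, the clock uses at most $p/2$ variables, and the remaining $d\ge p/2$ variables satisfy $d\ge Ck\log(k/\nu)$. Lemma~\ref{lem:zo}, Theorem~\ref{thm:lift} and Remark~\ref{rem:scale} give the lower bound.

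A $G$-Lipschitz convex function on $B\subset\R^p$, with $p,G\ge2$, can be minimized to constant accuracy using $O(pG^2)$ values~\cite{shamir} or $O(p^2\log p\log G)$ values~\cite{protasov}. The upper bound now follows from Theorem~\ref{thm:equiv}(1).
\end{proof}

\subsection{Derivatives of all orders}
The convex exponent $2/(3q+1)$ is known~\cite{ass,garg}. We need a version that is quiet in dimension close to $k$. As in~\cite{bgp}, random offsets control ties between the affine pieces.

\begin{lemma}\label{lem:ho}
For $k\ge20$, the conditional law of $g^{\rm sm}$ is $\lfloor k/20\rfloor$-hard for the oracle that returns all derivatives at one point.
\end{lemma}

\begin{proof}
Let $Q=\lfloor k/20\rfloor$, write $a_i=\ell_i+\zeta_i$, and let $w_1,\dots,w_Q$ be the queries. Form a set $S$ by choosing one maximizer of $a_i(w_t)$ for each $t$. For $i\notin S$, let $\tau(i)$ be the first $t$ such that
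\begin{equation}\label{eq:window}
a_i(w_t)-\max_{l\in S}a_l(w_t)\in[-1/k,0],
\end{equation}
and let $\tau(i)=\infty$ if there is none. By Lemma~\ref{lem:smax}(2), answer $t$ can be computed from the pieces in $S\cup\{i:\tau(i)\le t\}$, with the others replaced by inactive constants.

Fix a possible pair $(S,\tau)$, and consider the run whose answers are computed in this way. In this run, $w_t$ and the maximum in~\eqref{eq:window} are independent of the pieces with $\tau(i)\ge t$. Reveal the pieces in the order of $\tau$. Since the offsets are uniform, each $i$ with finite $\tau(i)$ satisfies~\eqref{eq:window} at $t=\tau(i)$ with conditional probability at most $1/k$. A query with $g^{\rm sm}<0$ must also have $\ip{b_i,w_t}<0$ for all of the $s$ indices with $\tau(i)=\infty$. The conditional probability that some query does so is at most $Q2^{-s}$.

Summing over $\tau$ and then over $S$, the probability of success is at most
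\[
Q\sum_{|S|\le Q}\Big(\frac Qk+\frac12\Big)^{k-|S|}\le\frac k{20}\,(20e)^{k/20}\,0.55^{\,0.95k}\le\frac k{20}\,e^{-k/3}<0.4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ho}]
By Lemma~\ref{lem:smax}(3), $g^{\rm sm}$ satisfies the hypothesis of Theorem~\ref{thm:lift}(2) up to order $q+1$, with $G=12\sqrt k$ and $M=C_qk^{3/2}\log^2k$. For $k\le k_*$, the lifted function is $C^\infty$ and has $\norm{\nabla^{q+1}F}\le C_qk^{(3q+1)/2}\Lambda^{2q}$. Choose $k=\lfloor c_qk_*\Lambda^{-4/3}\rfloor\ge20$. After rescaling, this derivative is at most $L_q$. The assumption on $p$ leaves room for the clock and for $d\ge Ck\log(k/\nu)$. Lemma~\ref{lem:ho} then gives the lower bound.

For the upper bound we use the following result, due to Nesterov~\cite{nesterov} for $q=1$ and to Kovalev and Gasnikov~\cite{kg} for $q\ge2$. If a convex function has an $L$-Lipschitz $q$-th derivative and a minimizer within distance $R$, it can be minimized to accuracy $\eta$ with $O_q(1+(LR^{q+1}/\eta)^{2/(3q+1)})$ queries. The function $h$ in~\eqref{eq:h} has $L=O_q(k_*^{(3q+1)/2})$.

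At the current point $x$, try $R=1,2,4,\dots$ as long as $R^2\le4\Delta/\gamma$. For each $R$, run this method with $\eta=R^2/4$, at cost $O_q(k_*R^{2/3})$. If its output $w$ has $h(w)\le-R^2/4$, move to $x+rw$ and start again. If no trial succeeds, return $x$.

If $\norm{\hat w}>1$, the value $R\in[\norm{\hat w},2\norm{\hat w})$ satisfies $-\Delta/\gamma\le h(\hat w)\le-R^2/2$. It lies in the allowed range, and its trial would succeed. The returned point is therefore $\eps$-near-stationary. A move at radius $R$ costs $O_q(k_*R^{2/3})$ queries, including the earlier trials, and decreases $f$ by at least $\gamma R^2/4$. The total cost, including the last unsuccessful round, is $O_q(k_*\Delta/\gamma)=O_q(k_*\TT)$.
\end{proof}

\end{document}
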